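\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\Cc}{C_{\textup{ref}}^{\textup{c}}}
\newcommand{\Clb}{C_{\textup{ref}}^{\textup{lb}}}
\newcommand{\Cub}{C_{\textup{ref}}^{\textup{ub}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Sharp Bounds and the Exact Critical Storage Size for Grid-Connected Photovoltaic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the critical battery capacity $\Cc$ of a grid-connected photovoltaic (PV) system, that is, the size beyond which a larger battery no longer lowers the operating cost. The setting is that of Ru, Kleissl, and Martinez. It includes time-varying prices, conversion losses, a limit on the purchased power, and a battery whose capacity and power rating both fade with use. They proposed lower and upper bounds on $\Cc$ and approximated it by bisection over mixed integer programs. We show that their upper bound can fail, and that a critical capacity need not exist. For arbitrary bounded generation, load, and nonnegative price profiles, we give a necessary and sufficient condition for existence, together with explicit lower and upper bounds whose ratio is at most $1+ZT/(2T_c)$. Here $Z$ is the aging coefficient, $T$ is the horizon, and $T_c$ is the minimum charging time; the ratio is $1.0003$ for their one-day setting. We then obtain the exact value of $\Cc$, and an algorithm that computes it in $O(n\log n)$ operations for data that are constant on each of $n$ intervals. Two examples illustrate the results.
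\end{abstract}

\section{Introduction}\label{sec:intro}

Batteries are increasingly installed together with rooftop photovoltaic (PV) arrays. They let a customer move energy from cheap hours to expensive ones and keep the power drawn from the grid below a given limit. They are also costly, and every discharge consumes part of their capacity. A basic design question is therefore how much capacity a given site can put to use.

When prices play no role, storage sizes can be read from cumulative energy curves, an idea that goes back to Rippl's method for reservoirs~\cite{Rippl}. In~\cite{Zhang}, such curves give the least storage that avoids load shedding in a network, and in~\cite{Donnellan}, the energy that a household draws from the grid is expressed in closed form as a function of the capacity. With time-varying prices, the schedule itself has to be optimized. Storage investment under uncertainty is studied in~\cite{Harsha,Wang}. In~\cite{Lado}, closed-form PV and storage investments are derived for a peak/off-peak tariff without power limits. In~\cite{Cruise}, a store of given size is scheduled by means of Lagrange multipliers, and the method of~\cite{Tseng} gives the optimal cost of such a store in $O(n\log n)$ operations when the costs have $n$ linear pieces in total. In~\cite{Girard}, exact value functions serve as an oracle for sizing, with one pass over the horizon for each trial capacity. These last three methods work with a scalar state, whereas a capacity that fades with use adds a second state.

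The closest work is that of Ru, Kleissl, and Martinez~\cite{RKM}, who define the critical capacity $\Cc$ for a model with fading and peak shaving (see also~\cite{RKMacc}). Their main result, \cite[Proposition~5]{RKM}, is a pair of bounds on $\Cc$.\footnote{All references to statements in~\cite{RKM} are to the arXiv version.} In their basic simulation the bounds are $2667$~Wh and $39269$~Wh, and $\Cc$ is located between them by repeatedly solving a mixed integer program. For a related model, the same authors find the exact critical value in the case of ideal PV generation and a constant load~\cite{RKMexact}.

In this paper, we solve the sizing problem of~\cite{RKM} for arbitrary profiles. We first construct a shadow price that describes all the schedules which are optimal for an unlimited battery. There are usually many such schedules, and $\Cc$ is the smallest capacity that accommodates one of them. The main difficulty is the fading: an early sale frees space in the battery, but it also lowers every later power limit. We handle this by choosing two state variables in which the constraints are preserved under pointwise maxima.

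This work makes three contributions: i) explicit bounds on $\Cc$ that differ by a factor of at most $1+ZT/(2T_c)$ and that also decide whether $\Cc$ exists (Proposition~\ref{prop:bounds}), together with a counterexample to the upper bound of~\cite{RKM} and a best possible replacement in terms of aggregate data (Proposition~\ref{prop:aggregate}); ii) the exact value of $\Cc$, under no assumption other than feasibility (Proposition~\ref{prop:exact}); and iii) an $O(n\log n)$ algorithm for piecewise constant data, which is exact for the continuous-time model and uses no solver or tolerance (Proposition~\ref{prop:algorithm}). We are not aware of an earlier exact characterization of $\Cc$ in this model.

Section~\ref{sec:problem} recalls the model. The bounds and the exact value are derived in Section~\ref{sec:bounds}, and the algorithm in Section~\ref{sec:algorithm}. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusions} concludes.

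\section{Problem Formulation}\label{sec:problem}

In this section, we restate the model of~\cite{RKM} on the horizon $[0,T]$, measuring power at the battery terminals. All data and controls are bounded and measurable, and relations involving them hold almost everywhere (a.e.). We write $\phi[r,t]=\int_r^t\phi(u)\dd u$ and $z^+=\max(z,0)$, and $|\cdot|$ denotes the Lebesgue measure of a set.

\subsection{PV Generation, Load, and Electric Grid}

The PV array delivers $\eta_{\rm pv}P_{\rm pv}(t)$ to the AC bus, and the load draws $P_{\rm load}(t)$. Electricity is bought and sold at the price $C_{\rm g}(t)\ge0$, and the purchased power may not exceed $D$. The headroom left for the battery is thus
\[
h(t)=D+\eta_{\rm pv}P_{\rm pv}(t)-P_{\rm load}(t).
\]

\subsection{Battery and Converters}

Let $x(t)\ge0$ and $y(t)\ge0$ be the charging and discharging rates, with $xy=0$. The battery starts empty, so with $X(t)=x[0,t]$ and $Y(t)=y[0,t]$, the stored energy is $E=X-Y$. The converters have efficiency $\eta_{\rm B}\in(0,1]$, and peak shaving requires $x/\eta_{\rm B}-\eta_{\rm B}y\le h$. We define the available charging rate $a=\eta_{\rm B}h^+$ and the forced discharging rate $d=(-h)^+/\eta_{\rm B}$, so that $ad=0$. The constraints that do not involve the battery size are then
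\begin{equation}\label{eq:basic}
0\le x\le a,\qquad y\ge d,\qquad E\ge0 .
\end{equation}
A battery of initial capacity $C$ has usable capacity $C-ZY(t)$ at time $t$, where $Z>0$ is the aging coefficient. Its power limit is the usable capacity divided by a constant $T_c>0$. We say that $(x,y)$ \emph{fits} $C$ if
\begin{equation}\label{eq:fit}
E\le C-ZY,\qquad T_c\,(x+y)\le C-ZY .
\end{equation}
We put $\kappa=Z/T_c$, and $Q=a[0,T]$ denotes the total energy available for charging.

\subsection{Cost Minimization}

Lost capacity costs $K>0$ per unit. Storing one unit of energy therefore costs $b=C_{\rm g}/\eta_{\rm B}\geq 0$, and releasing one earns $s=\eta_{\rm B}C_{\rm g}-KZ<b$. The total cost is
\[
\operatorname{cost}(x,y)=J_0+\int_0^T(bx-sy)\dd t,\qquad
J_0=\int_0^TC_{\rm g}\,(P_{\rm load}-\eta_{\rm pv}P_{\rm pv})\dd t .
\]
Let $J(C)$ be the infimum of the cost subject to \eqref{eq:basic}, \eqref{eq:fit}, and $xy=0$, with $J(C)=\infty$ if these cannot be met. The function $J$ is non-increasing.

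\subsection{Storage Size Determination}

\begin{problem}[\cite{RKM}]\label{problem}
Find $\Cc\ge0$ such that $J$ is constant on $[\Cc,\infty)$ and strictly larger than this constant on $[0,\Cc)$.
\end{problem}

We write $\Cc=\infty$ if there is no such value. In the present notation, \cite[Proposition~5]{RKM} asserts that
\begin{equation}\label{eq:old}
T_c\max_t d(t)\;\le\;\Cc\;\le\;\max\Big(\eta_{\rm B}T_c+\frac{ZT}{\eta_{\rm B}},\ \eta_{\rm B}T\Big)\max_t h(t).
\end{equation}
Its hypotheses hold, in particular, if $h>0$ and $KZ<\eta_{\rm B}(\max C_{\rm g}-\min C_{\rm g})$.

\section{Bounds on $\Cc$ and Its Exact Value}\label{sec:bounds}

We begin with some standard reductions. A \emph{policy} is a pair $(x,y)$ that satisfies \eqref{eq:basic}, $xy=0$, and $E(T)=0$.

\begin{proposition}\label{prop:reduction}
\textbf{i)} Any pair satisfying \eqref{eq:basic} can be turned into a policy without increasing $x$, $y$, $E$, or the cost.
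\textbf{ii)} A policy exists if and only if $(a-d)[0,t]\ge0$ for all $t$.
\textbf{iii)} If $J(C)<\infty$, then $J(C)$ is attained by a policy. For each real $j$, the set $\{C:J(C)\le j\}$ is closed.
\end{proposition}

\begin{IEEEproof}
\textbf{i)} Subtract $\min(x,y)$ from both $x$ and $y$. This preserves \eqref{eq:basic} because $d=0$ wherever $x>0$, and it does not raise the cost because $b>s$. Then stop charging once $X$ reaches $Y(T)$. This keeps $E\ge0$, and it does not raise the cost because $b\ge0$.

\textbf{ii)} Every policy has $0\le E(t)\le(a-d)[0,t]$. For the converse, apply i) to $(a,d)$.

\textbf{iii)} The pairs that satisfy \eqref{eq:basic} and \eqref{eq:fit} and cost at most $j$ form a bounded, closed, convex subset of $L^2\times L^2$, which is weakly compact. These sets shrink as $C$ or $j$ decreases. Both claims follow by taking nested intersections and applying i).
\end{IEEEproof}

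If the condition in ii) fails, no battery can meet the peak shaving requirement. We therefore make the following assumption in the rest of the paper.

\begin{assumption}\label{assumption}
$(a-d)[0,t]\ge0$ for all $t\in[0,T]$.
\end{assumption}

Let $J_\infty$ be the infimum of the cost over all policies, and call a policy \emph{optimal} if its cost is $J_\infty$. Each policy fits some $C$, so $J(C)\to J_\infty$ as $C\to\infty$. By Proposition~\ref{prop:reduction},
\begin{equation}\label{eq:critical}
\Cc=\min\{C\ge0:\text{some optimal policy fits }C\},\qquad\min\emptyset=\infty .
\end{equation}

Now we describe the optimal policies by a shadow price. Multipliers of this kind are used in~\cite{Cruise}, and the construction by level sets follows the threshold method for isotonic optimization~\cite{Hochbaum}. For each price level $\ell\ge0$, let
\[
M_\ell(t)=(d-a\one_{\{b\le\ell\}})[0,t],\qquad
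\theta(\ell)=\min\{t\in[0,T]:s\le\ell\text{ a.e. on }[t,T]\},
\]
and let $\tau(\ell)$ be the smallest maximizer of $M_\ell$ on $[\theta(\ell),T]$. The shadow price is
\begin{equation}\label{eq:lambda}
\lambda(t)=|\{\ell\ge0:\tau(\ell)>t\}| .
\end{equation}
If $d=0$, then $\tau=\theta$, and $\lambda(t)=\esssup_{[t,T]}s^+$ is simply the best sale value still to come. In general, $\tau$ and $\lambda$ are bounded and non-increasing, $\lambda\ge s$, and
\begin{equation}\label{eq:Jinf}
J_\infty=J_0+\int_0^T\big((\lambda-s)d-(\lambda-b)^+a\big)\dd t .
\end{equation}
These facts are proved in the Appendix. From $\lambda$ we define
\begin{itemize}
\item the compulsory and optional charging rates $\alpha=a\one_{\{b<\lambda\}}$ and $\beta=a\one_{\{b=\lambda\}}$;
\item the set of selling times $S=\{t:s(t)=\lambda(t)\}$, its complement $S^c$, and $\sigma(r,t)=|S\cap[r,t]|$;
\item the set $N$ consisting of $0$, $T$, and the points in no neighborhood of which $\lambda$ is constant, and $\chi=1-\one_N$.
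\end{itemize}
At any time at most one of $\alpha,\beta,d$ is nonzero, and $\alpha=\beta=0$ on $S$ because $s<b$.

\begin{proposition}\label{prop:optimal}
A pair $(x,y)$ is an optimal policy if and only if
\begin{equation}\label{eq:face}
\alpha\le x\le\alpha+\beta,\qquad y\ge d\text{ with equality on }S^c,\qquad E\ge0\text{ with equality on }N .
\end{equation}
\end{proposition}

\begin{IEEEproof}
A pair satisfying \eqref{eq:face} is a policy, since $x>0$ implies $d=0$ and $t\notin S$, and hence $y=0$. For any policy, the cost minus the right side of \eqref{eq:Jinf} equals
\begin{equation}\label{eq:gap}
\int_0^T\big((b-\lambda)x+(\lambda-b)^+a\big)\dd t+\int_0^T(\lambda-s)(y-d)\dd t+\int_{(0,T)}E\dd(-\lambda).
\end{equation}
The last term is $\int_0^T\lambda(x-y)\dd t$ integrated by parts, using $E(0)=E(T)=0$. All three terms are nonnegative. They vanish exactly under the three respective conditions in \eqref{eq:face}; for the third, note that $E$ is continuous and that $N\cap(0,T)$ is the support of $\mathrm{d}(-\lambda)$ in $(0,T)$.
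\end{IEEEproof}

We can now state the bounds. In the formulas for capacities below, a ratio is $0$ if its numerator is nonpositive, and $\infty$ if its numerator is positive and its denominator is $0$. Let
\begin{align*}
C_1&=T_c\esssup(\alpha+d),\\
C_2&=\sup_{r\le t}\ \frac{(\alpha-d\one_{S^c})[r,t]}{\chi(t)+\sigma(r,t)/T_c},\\
C_3&=\sup_{r\le t,\ v\ge0}\ \frac{(d-\alpha-\beta\one_{\{\beta\le v\}})[r,t]}{\chi(r)+|\{\beta>v\}\cap[r,t]|/T_c}.
\end{align*}
Intuitively, $C_1$ is needed to carry the compulsory power, $C_2$ to hold or sell the surplus of an interval, and $C_3$ to cover the deficit of an interval from stored energy and optional purchases.

\begin{proposition}\label{prop:bounds}
Let $\Clb=\max(C_1,C_2,C_3)$ and $\Cub=\Clb+Z\min\big(Q,\frac{T}{2T_c}\Clb\big)$. Then
\[
\Clb\le\Cc\le\Cub\le\Big(1+\frac{ZT}{2T_c}\Big)\Clb .
\]
In particular, Problem~\ref{problem} has a solution if and only if $\Clb<\infty$.
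\end{proposition}

\begin{IEEEproof}
For a finite $C\ge0$, put
\[
e_-=\alpha-d\one_{S^c}-(C/T_c)\one_S,\qquad e_+=\alpha+\min(\beta,C/T_c)-d .
\]
We have $\min(\beta,C/T_c)\le\beta\one_{\{\beta\le v\}}+(C/T_c)\one_{\{\beta>v\}}$, with equality for $v=C/T_c$. Hence $C\ge\max(C_2,C_3)$ is equivalent to
\begin{equation}\label{eq:intervals}
e_-[r,t]\le C\chi(t)\quad\text{and}\quad -e_+[r,t]\le C\chi(r)\qquad\text{for all }r\le t .
\end{equation}

We first prove the lower bound. Suppose that an optimal policy fits $C$. By \eqref{eq:fit} and \eqref{eq:face}, $C\ge C_1$, $e_-\le\dot E\le e_+$, and $0\le E\le C\chi$. Integrating over $[r,t]$ gives \eqref{eq:intervals}, so $C\ge\Clb$.

For the upper bound, let $C=\Clb<\infty$. Since $C\ge C_1$, we have $e_-\le e_+$. For each $r\in[0,T]$, define $E_r(t)=e_-[r,t]$ for $t\ge r$ and $E_r(t)=-e_+[t,r]$ for $t\le r$, and let $E=\sup_rE_r$. The increment of each $E_r$ over an interval $[t,t']$ lies between $e_-[t,t']$ and $e_+[t,t']$, so the same holds for $E$. Thus $E$ is Lipschitz and $e_-\le\dot E\le e_+$. Moreover, $E(t)\ge E_t(t)=0$, and $E\le C\chi$ by \eqref{eq:intervals}.

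Take $(x,y)=(\dot E+d,d)$ on $S^c$ and $(x,y)=(0,-\dot E)$ on $S$. This pair satisfies \eqref{eq:face}, $E\le C$, and $x+y\le C/T_c$. It is therefore an optimal policy that fits $C+ZY(T)$. Finally, $Y(T)=X(T)\le Q$ and $2Y(T)=(x+y)[0,T]\le CT/T_c$.
\end{IEEEproof}

\begin{remark}
The factor $1+ZT/(2T_c)$ cannot be lowered. Let $a>0$ be constant, and divide $[0,T]$ into $2m$ equal periods of length at most $T_c$. Let them be alternately cheap and expensive, starting with a cheap one, where the expensive $s$ exceeds the cheap $b$. Then $\alpha=a$ in the cheap periods, $S$ consists of the expensive ones, and $\Clb=T_ca$. An optimal policy that fits $C$ releases at most $CT/(2mT_c)$ in the last period. While it charges in the preceding period, \eqref{eq:fit} therefore gives $C\ge T_ca+Z\big(aT/2-CT/(2mT_c)\big)$. So $\Cc/\Clb\to1+ZT/(2T_c)$ as $m\to\infty$. \hfill$\blacksquare$
\end{remark}

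\begin{remark}
For piecewise continuous data, $C_1$ alone is at least the lower bound in \eqref{eq:old}. The upper bound in \eqref{eq:old} does not hold in general, because its proof omits the limit on the discharging rate. For instance, let $h>0$ be constant, and let $C_{\rm g}$ be continuous and strictly increasing with $s(T)>b(0)$. Then $\sigma(0,T)=0<\alpha[0,T]$, so $C_2=\Cc=\infty$, although the hypotheses of \eqref{eq:old} hold. A counterexample with the tariff used in~\cite{RKM} is given in Section~\ref{sec:examples}. \hfill$\blacksquare$
\end{remark}

A bound that uses only aggregate data, as \eqref{eq:old} does, must account for the time available for selling. The next proposition gives such a bound for time-of-use tariffs.

\begin{proposition}\label{prop:aggregate}
Suppose that $[0,T]$ is divided into periods of length at least $w>0$, on each of which $C_{\rm g}$ is constant. Let $H=\esssup(a+d)$. Then
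\begin{equation}\label{eq:aggregate}
\Cc\le\max\Big(Q,\ T_cH+ZQ,\ \frac{ZQ}{1-e^{-\kappa w}}\Big).
\end{equation}
For all positive $Q,H,w,T_c,Z$, equality holds for some horizon and some profiles.
\end{proposition}

\begin{IEEEproof}
Let $C$ be the right side of \eqref{eq:aggregate}. It suffices to turn any policy into one that fits $C$ and costs no more. In each period $[u,u']$, we reduce both the charged and the discharged energy by $\min\big(x[u,u'],(y-d)[u,u']\big)$. This preserves $E$ at the ends of the periods and does not raise the cost. The new totals satisfy $Y\le Q$, so the power limit is always at least $H$. We schedule them period by period as follows.
\begin{itemize}
\item If $x[u,u']\ge(y-d)[u,u']$, set $y=d$ and stop the original charging when the new total is reached. Before that moment $E$ is not lowered, and after it $E$ decreases to $E(u')\ge0$.
\item Otherwise, set $x=0$. Discharge at the power limit until the first time $t$ at which the amount still to be released equals $d[t,u']$, and at rate $d$ afterwards. This time exists, because discharging at the limit for the whole period would release at least $(C-ZY(u))(1-e^{-\kappa w})/Z\ge Q-Y(u)$. Again $E$ decreases to $E(u')$.
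\end{itemize}
The result is a policy that respects the power limit, and $E+ZY\le\max(1,Z)\,Q\le C$.

For equality, first take a cheap period that offers the energy $Q$ at rate $H$, followed by a sufficiently expensive period of length $w$ with $h=0$. An optimal policy stores $Q$ and releases it within time $w$, which requires the first and third terms. Next take a constant price, offer $Q$ at rate $H$, and then force the discharge of $Q$ at rate $H$. The end of this discharge requires the second term. In both cases, periods can be padded with $h=0$ to have length at least $w$.
\end{IEEEproof}

Now we close the gap left in Proposition~\ref{prop:bounds}. We use the state variables
\[
c=C-ZY,\qquad q=C-ZX .
\]
Here $c$ is the usable capacity, and $q=c-ZE$ is the capacity that will remain after the stored energy is released. Let $\zeta=(1-Z\chi)^+$, and let $\rho(t)=\lim_{\epsilon\downarrow0}\esssup_{|u-t|<\epsilon}(\alpha+d)(u)$, so that $\rho\ge\alpha+d$ a.e. By Proposition~\ref{prop:optimal}, the optimal policies that fit $C$ correspond to the Lipschitz pairs $(c,q)$ with $c(0)=C$ and
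\begin{gather}
d\le-\dot c/Z\le d\one_{S^c}+(c/T_c)\one_S,\qquad
\alpha\le-\dot q/Z\le\alpha+\min(\beta,c/T_c)\qquad\text{a.e.},\label{eq:rates}\\
c\ge T_c\rho,\qquad\zeta c\le q\le c\qquad\text{everywhere}.\label{eq:states}
\end{gather}
Indeed, $0\le E\le\chi c$ reads $(1-Z\chi)c\le q\le c$, and the positive part may be taken because $q\ge q(T)=c(T)\ge0$.

For $r\le t$ and $v\in\mathbb R$, define
\begin{align*}
\Phi_{r,t}(v)&=e^{-\kappa\sigma(r,t)}v-Z\int_r^te^{-\kappa\sigma(u,t)}d(u)\one_{S^c}(u)\dd u,\\
\Psi_{r,t}(v)&=Z\alpha[r,t]+Z\int_r^t\min\Big(\beta(u),\frac{v-Zd[r,u]}{T_c}\Big)\dd u,\\
P(r)&=\sup_{u\in[r,T]}\big(T_c\rho(u)+Zd[r,u]\big).
\end{align*}
Starting from $c(r)=v$, $\Phi_{r,t}(v)$ is the value of $c(t)$ under the fastest selling, and $\Psi_{r,t}(v)$ is the drop of $q$ under the fastest buying. Both are non-decreasing in $v$, and for $r\le t\le t'$,
\begin{equation}\label{eq:flow}
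\Phi_{r,t'}=\Phi_{t,t'}\circ\Phi_{r,t},\qquad
\Psi_{r,t'}(v)=\Psi_{r,t}(v)+\Psi_{t,t'}(v-Zd[r,t]).
\end{equation}
We also have
\begin{equation}\label{eq:floor}
\Phi_{r,t}(v)\le v-Zd[r,t]\quad\text{and}\quad\Psi_{r,t}(v)\ge Z\alpha[r,t]\qquad\text{if }v\ge P(r).
\end{equation}
To see this, note that $v-Zd[r,u]\ge T_cd(u)\ge0$ for almost all $u\ge r$. This gives the second inequality. It also shows that $z(u)=v-Zd[r,u]-\Phi_{r,u}(v)$ satisfies $\dot z\ge-\kappa\one_Sz$, and since $z(r)=0$, the first inequality follows.

A \emph{time set} is a subset $\TT$ of $[0,T]$ that contains $0$ and $T$. For $r\in\TT$, let
\begin{equation}\label{eq:FG}
F_r(v)=\inf_{t\in\TT,\,t\ge r}\big(v-Zd[r,t]+\Psi_{r,t}(v)\big),\qquad
G_r(v)=\sup_{t\in\TT,\,t\ge r}\big(Z\alpha[r,t]+\zeta(t)\Phi_{r,t}(v)\big).
\end{equation}
The slopes of $F_r$ lie in $[1,1+\kappa T]$, and those of $G_r$ lie in $[0,1]$. Hence both are continuous and non-decreasing, $F_r$ is invertible, and $F_r-G_r$ is non-decreasing. By \eqref{eq:flow}, for $r\le t$ in $\TT$,
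\begin{equation}\label{eq:FGflow}
F_r(v)\le\Psi_{r,t}(v)+F_t(v-Zd[r,t]),\qquad G_r(v)\ge Z\alpha[r,t]+G_t(\Phi_{r,t}(v)).
\end{equation}
We call a pair of real functions $(c,q)$ on $\TT$ \emph{admissible} if, for all $r\le t$ in $\TT$,
\begin{gather}
c(r)\ge c(t)+Zd[r,t],\qquad q(r)\ge q(t)+Z\alpha[r,t],\label{eq:A1}\\
c(r)\ge P(r),\qquad G_r(c(r))\le q(r)\le F_r(c(r)).\label{eq:A2}
\end{gather}
An admissible pair may drop arbitrarily fast, so it need not respect the power limits. The next proposition shows that these limits can be restored without additional capacity. Its proof uses closure under pointwise maxima, in the spirit of~\cite{Cottle}.

\begin{proposition}\label{prop:greatest}
If there is an admissible pair on $\TT$ with $c(0)=C$, then there is one that also satisfies
\begin{equation}\label{eq:restored}
c(t)\ge\Phi_{r,t}(c(r)),\qquad q(t)\ge q(r)-\Psi_{r,t}(c(r))\qquad\text{for all }r\le t\text{ in }\TT .
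\end{equation}
\end{proposition}

\begin{IEEEproof}
All admissible pairs with $c(0)=C$ satisfy $q\le c\le C$. Let $(c,q)$ be their pointwise supremum. It is admissible because $F_r$ and $G_r$ are continuous and non-decreasing. Since $F_t-G_t$ is non-decreasing,
\begin{equation}\label{eq:open}
G_t(v)\le F_t(v)\qquad\text{for all }v\ge c(t).
\end{equation}
Fix $r\in\TT$. For each inequality in \eqref{eq:restored}, we construct a pair $(\tilde c,\tilde q)\ge(c,q)$ that agrees with $(c,q)$ up to and including time $r$, and show that it is admissible. It must then equal $(c,q)$. It is enough to check \eqref{eq:A2} at times $t\ge r$, and \eqref{eq:A1} between times $t\le t'$ with $t\ge r$.

\textbf{i)} For $t\ge r$, let $\varphi(t)=\Phi_{r,t}(c(r))$ and
\[
\tilde c(t)=\max\big(c(t),\varphi(t)\big),\qquad\tilde q(t)=\max\big(q(t),G_t(\varphi(t))\big).
\]
Nothing changes at $t=r$. We have $G_t(\tilde c(t))\le\tilde q(t)$ by construction, and $\tilde q(t)\le F_t(\tilde c(t))$ by \eqref{eq:open}. Since $\tilde c(t)\ge P(t)$, \eqref{eq:flow}, \eqref{eq:floor}, and \eqref{eq:FGflow} give
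\[
\varphi(t')\le\Phi_{t,t'}(\tilde c(t))\le\tilde c(t)-Zd[t,t'],\qquad
G_{t'}(\varphi(t'))\le G_t(\varphi(t))-Z\alpha[t,t'] .
\]
Together with \eqref{eq:A1} for $(c,q)$, these give \eqref{eq:A1} for $(\tilde c,\tilde q)$. Therefore $c\ge\varphi$.

\textbf{ii)} For $t\ge r$, let $\psi(t)=q(r)-\Psi_{r,t}(c(r))$, $\gamma(t)=F_t^{-1}(\psi(t))$, and
\[
\tilde c(t)=\max\big(c(t),\gamma(t)\big),\qquad\tilde q(t)=\max\big(q(t),\psi(t)\big).
\]
From $q(r)\le F_r(c(r))$ and \eqref{eq:FGflow}, we get $\gamma(t)\le c(r)-Zd[r,t]$. In particular, nothing changes at $t=r$. We have $\tilde q(t)\le F_t(\tilde c(t))$ by construction. If $\gamma(t)>c(t)$, then $G_t(\gamma(t))\le F_t(\gamma(t))=\psi(t)$ by \eqref{eq:open}, so $G_t(\tilde c(t))\le\tilde q(t)$ in all cases. By \eqref{eq:flow},
\[
\psi(t')=\psi(t)-\Psi_{t,t'}\big(c(r)-Zd[r,t]\big).
\]
Since $c(r)-Zd[r,t]\ge c(t)\ge P(t)$, \eqref{eq:floor} gives $\psi(t')\le\psi(t)-Z\alpha[t,t']$. Since $c(r)-Zd[r,t]\ge\gamma(t)$, \eqref{eq:FGflow} gives
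\[
\psi(t')\le F_t(\gamma(t))-\Psi_{t,t'}(\gamma(t))\le F_{t'}\big(\gamma(t)-Zd[t,t']\big),
\]
that is, $\gamma(t')\le\gamma(t)-Zd[t,t']$. Thus \eqref{eq:A1} holds for $(\tilde c,\tilde q)$, and therefore $q\ge\psi$.
\end{IEEEproof}

For a finite time set $\TT=\{0=t_0<\dots<t_n=T\}$, put $c_n=q_n=P(T)$ and, for $k=n-1,\dots,0$,
\begin{equation}\label{eq:recursion}
\begin{aligned}
\hat c_k&=\max\big(P(t_k),\,c_{k+1}+Zd[t_k,t_{k+1}]\big),&\qquad
\hat q_k&=q_{k+1}+Z\alpha[t_k,t_{k+1}],\\
c_k&=\min\big\{v\ge\hat c_k:F_{t_k}(v)\ge\max(G_{t_k}(v),\hat q_k)\big\},&
q_k&=\max\big(G_{t_k}(c_k),\hat q_k\big).
\end{aligned}
\end{equation}
Let $\Gamma(\TT)=c_0$, with $\Gamma(\TT)=\infty$ if one of the sets in \eqref{eq:recursion} is empty.

\begin{proposition}\label{prop:exact}
The critical capacity is
\[
\Cc=\sup\{\Gamma(\TT):\TT\text{ is a finite time set}\}.
\]
It is also the least value of $c(0)$ over the admissible pairs on $[0,T]$.
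\end{proposition}

\begin{IEEEproof}
By backward induction on $k$, every admissible pair on a finite $\TT$ satisfies $c(t_k)\ge c_k$ and $q(t_k)\ge q_k$, and the pair given by \eqref{eq:recursion} is itself admissible. So \eqref{eq:recursion} gives the least admissible pair on $\TT$, and $\Gamma(\TT)=\infty$ exactly when there is none.

Suppose that an optimal policy fits $C$. Integrating \eqref{eq:rates} gives \eqref{eq:A1} and \eqref{eq:restored}. Combining these with \eqref{eq:states} gives $c(r)\ge P(r)$ and
\[
Z\alpha[r,t]+\zeta(t)\Phi_{r,t}(c(r))\le Z\alpha[r,t]+q(t)\le q(r)\le q(t)+\Psi_{r,t}(c(r))\le c(r)-Zd[r,t]+\Psi_{r,t}(c(r)).
\]
Hence $(c,q)$ is admissible on every time set, and $\Gamma(\TT)\le\Cc$ for every finite $\TT$.

Conversely, suppose that there is an admissible pair on $[0,T]$ with $c(0)=C$. By Proposition~\ref{prop:greatest}, we may assume \eqref{eq:restored}. Then \eqref{eq:A1} and \eqref{eq:restored} show that $c$ and $q$ are Lipschitz. Dividing them by $t-r$ and letting $t\downarrow r$ gives \eqref{eq:rates} at almost every $r$. Condition \eqref{eq:A2} implies \eqref{eq:states}, as is seen by taking $t=r$ in \eqref{eq:FG}. Hence $\Cc\le C$, which proves the second claim.

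It remains to find such a pair with $c(0)=\Gamma^*$ when $\Gamma^*=\sup_\TT\Gamma(\TT)$ is finite. The restriction of an admissible pair to a smaller time set is admissible. So the values of the least pair at a fixed time are non-decreasing as the finite set $\TT$ grows, and they are at most $\Gamma^*$. Take their limits along the finite time sets, directed by inclusion. Admissibility on $[0,T]$ is a family of closed inequalities, each of which involves at most two times and holds once $\TT$ contains these times. The limit is therefore admissible, and its initial value is $\Gamma^*$.
\end{IEEEproof}

When there is no optional charging, two time instants suffice and the exact value has a closed form. This is the case, for example, when $d=0$ and the tariff has finitely many prices, all positive, with no value of $b$ equal to a value of $s$.

\begin{proposition}\label{prop:closed}
Suppose that $\beta=0$. Let $A(t)=\alpha[0,t]$ and $L(r)=\max_{t\ge r}(d-\alpha)[r,t]$, and write $\zeta(t)\Phi_{r,t}(v)=\omega_{r,t}v-\nu_{r,t}$. Then
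\[
\Cc=\sup_{r\le t}\ \max\Big(ZA(t)-\nu_{r,t}+\omega_{r,t}P(r),\ \frac{ZA(t)-\nu_{r,t}-Z\omega_{r,t}(A(r)-L(r))}{1-\omega_{r,t}}\Big).
\]
\end{proposition}

\begin{IEEEproof}
Take $\TT=[0,T]$, so that $F_r(v)=v-ZL(r)$ for $v\ge P(r)$. Given $C\ge0$, let $q^*=C-ZA$ and $c^*=\max(P,q^*+ZL)$. An optimal policy that fits $C$ has $q=q^*$, and hence $c\ge c^*$ by \eqref{eq:A2}. The inequality $G_r(c(r))\le q(r)$ then implies
\begin{equation}\label{eq:closed}
\omega_{r,t}\,c^*(r)-\nu_{r,t}\le C-ZA(t)\qquad\text{for all }r\le t .
\end{equation}
Conversely, assume \eqref{eq:closed}. Then $(c^*,q^*)$ satisfies \eqref{eq:A2}, which forces $c^*(0)=q^*(0)=C$ because $\zeta(0)=1$. It satisfies \eqref{eq:A1} because $P(r)\ge P(t)+Zd[r,t]$ and $L(r)\ge L(t)+(d-\alpha)[r,t]$. So $C\ge\Cc$ by Proposition~\ref{prop:exact}. Solving \eqref{eq:closed} for $C$ gives the formula.
\end{IEEEproof}

\section{Algorithm for Calculating $\Cc$}\label{sec:algorithm}

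In this section, $C_{\rm g}$ and $h$ are constant on each cell $(t_k,t_{k+1})$ of a grid $\TT=\{0=t_0<\dots<t_n=T\}$, as is the case for metered data. The controls may still vary within a cell. Each $\theta(\ell)$ is a grid point and each $M_\ell$ is affine on the cells, so each $\tau(\ell)$ is a grid point. Hence $N\subseteq\TT$, and $\alpha,\beta,d,\one_S$ are constant on each cell. We denote the cell values by $\alpha_k,\beta_k,d_k$, and put $\delta_k=t_{k+1}-t_k$.

\begin{proposition}\label{prop:grid}
For such data, $\Cc=\Gamma(\TT)$.
\end{proposition}

\begin{IEEEproof}
By Proposition~\ref{prop:exact}, we only need to show $\Cc\le\Gamma(\TT)$ when the latter is finite. Take the pair on $\TT$ given by Proposition~\ref{prop:greatest} with $C=\Gamma(\TT)$. It satisfies \eqref{eq:states} at the grid points, and we extend it to the cells.

On a cell outside $S$, \eqref{eq:A1} and \eqref{eq:restored} give $c(t_{k+1})=c(t_k)-Zd_k\delta_k$. We interpolate $c$ and $q$ linearly. If $\beta_k>0$, then $d_k=0$ and $c$ is constant on the cell. So \eqref{eq:A1} and \eqref{eq:restored} imply \eqref{eq:rates} whether or not $\beta_k>0$.

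On a cell in $S$, we have $\alpha_k=\beta_k=0$, so $q(t_{k+1})=q(t_k)$ and $e^{-\kappa\delta_k}c(t_k)\le c(t_{k+1})\le c(t_k)-Zd_k\delta_k$. We keep $q$ constant and set
\[
c(t)=\max\big(e^{-\kappa(t-t_k)}c(t_k),\ c(t_{k+1})+Zd_k(t_{k+1}-t)\big).
\]
This function has the correct end values, and $-\dot c/Z$ equals either $c/T_c$ or $d_k$. Since $c(t)\ge c(t_{k+1})\ge T_c\rho(t_{k+1})\ge T_cd_k$, \eqref{eq:rates} holds.

In both cases, $c(t)\ge c(t_{k+1})\ge T_c(\alpha_k+d_k)$, and the point $(c(t),q(t))$ lies on the segment joining its two end values. These lie in the convex set $\{(1-Z)^+c\le q\le c\}$, so \eqref{eq:states} holds inside the cell. Thus an optimal policy fits $\Gamma(\TT)$.
\end{IEEEproof}

Therefore a single backward pass replaces the search over capacities. Write $F_k=F_{t_k}$ and $G_k=G_{t_k}$. By \eqref{eq:flow}, $F_n(v)=G_n(v)=v$ and
\begin{align}
F_k(v)&=\min\big(v,\ Z\delta_k(\alpha_k+\min(\beta_k,v/T_c))+F_{k+1}(v-Zd_k\delta_k)\big)\qquad(v\ge\hat c_k),\label{eq:Fk}\\
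G_k(v)&=\max\big(\zeta(t_k)v,\ Z\delta_k\alpha_k+G_{k+1}(\Phi_{t_k,t_{k+1}}(v))\big).\label{eq:Gk}
\end{align}
Note that \eqref{eq:Fk} uses $F_{k+1}$ only on $[c_{k+1},\infty)$. The procedure is summarized in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Exact Calculation of $\Cc$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The grid, the cell values of $a,d,b,s$ under Assumption~\ref{assumption}, and $Z,T_c$
\ENSURE The critical capacity $\Cc$
\STATE Compute $\lambda$ from \eqref{eq:lambda}, and then $\alpha,\beta,S,N$, and $P(t_0),\dots,P(t_n)$;
\STATE Set $c_n=q_n=P(T)$ and $F_n(v)=G_n(v)=v$;
\FOR{$k=n-1,\dots,0$}
\STATE Compute $\hat c_k$ and $\hat q_k$, and obtain $F_k$ and $G_k$ from \eqref{eq:Fk} and \eqref{eq:Gk};
\STATE Compute $c_k$ and $q_k$ from \eqref{eq:recursion}, and restrict $F_k$ to $[c_k,\infty)$;
\ENDFOR
\STATE Output $c_0$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:algorithm}
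Algorithm~\ref{alg} returns $\Cc$. It can be implemented with $O(n\log n)$ arithmetic operations and comparisons on real numbers, and at most $n$ evaluations of the exponential function.
\end{proposition}

\begin{IEEEproof}
By Proposition~\ref{prop:aggregate} with $w=\min_k\delta_k$, $\Cc$ is finite. Correctness then follows from Proposition~\ref{prop:grid}. The only exponentials needed are $e^{-\kappa\delta_k}$. We count the other operations in four parts.

\textbf{i)} \emph{Step 1.} Sort $0$ and the values of $b$ and $s^+$ as $\ell_0<\dots<\ell_m$, where $m\le2n$. The function $\tau$ is constant on each $[\ell_i,\ell_{i+1})$, so $\lambda(t)=\min\{\ell_i:\tau(\ell_i)\le t\}$. All $\theta(\ell_i)$ are found in one sweep over the suffix maxima of $s$. Compute $\tau$ at the median level by a scan. Since $\tau$ is monotone, the higher levels need only the grid points up to this maximizer, and the lower levels only those from it onwards. Recurse on both parts. A scan uses only the increments of $M_\ell$ in its own range, so each of the $O(\log n)$ depths of the recursion costs $O(n)$. The remaining quantities take one sweep, using $P(t_k)=\max(T_c\rho(t_k),P(t_{k+1})+Zd_k\delta_k)$.

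\textbf{ii)} \emph{Updating $F_k$.} This function is concave and piecewise affine. Store its first and last pieces, and keep its breakpoints and their slope changes in a balanced search tree, with a common offset for the positions. Shifting the argument and adding an affine function cost $O(1)$. Adding the term $\min(\beta_k,v/T_c)$ inserts at most one breakpoint. Since all slopes are at least $1$, the minimum with $v$ changes the function only on a right half-line. This is found by deleting breakpoints from the right, after which at most one is inserted. Restricting the domain deletes breakpoints from the left. In total there are at most $2n$ insertions, and hence at most $2n$ deletions, each of cost $O(\log n)$.

\textbf{iii)} \emph{Updating $G_k$.} Keep two upper envelopes of lines, one for the terms of \eqref{eq:FG} with $t\in N$ and one for those with $t\notin N$. The increasing affine substitution and the added constant in \eqref{eq:Gk} are common to all lines, and are recorded in $O(1)$ operations. The substitution does not increase any slope, so the new line $\zeta(t_k)v$ has the largest slope in its envelope. Each envelope can thus be kept as a stack in an array, with amortized update cost $O(1)$, and evaluated by binary search in $O(\log n)$ operations.

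\textbf{iv)} \emph{Finding $c_k$.} The function $F_k-\max(G_k,\hat q_k)$ is non-decreasing. If it is nonnegative at $\hat c_k$, then $c_k=\hat c_k$. Otherwise, test it at the successive breakpoints of $F_k$ from the left, and delete those at which it is negative. Each test costs $O(\log n)$, and all but the last are charged to a deletion. This identifies the affine piece of $F_k$ that contains $c_k$. On this piece, $c_k$ is the largest of three numbers: the first points at which $F_k$ is at least $\hat q_k$, the first envelope, and the second envelope. Each is found by at most one binary search and one linear equation.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

In this section, we compare the results with \eqref{eq:old} on two examples that can be checked by hand.

\subsection{Setting}

We use the parameters of~\cite{RKM}: $T=24$~h, $T_c=12$~h, $Z=3\times10^{-4}$, $K=0.15$~\$/Wh, and $\eta_{\rm B}=0.9$. In cents per kWh, the price is $16.5$ from 11:00 to 18:00, $7.8$ from 6:00 to 11:00 and from 18:00 to 22:00, and $6.1$ otherwise. The corresponding values of $b$ are $18.33$, $8.67$, and $6.78$, and those of $s$ are $10.35$, $2.52$, and $0.99$. We consider two profiles:
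\begin{itemize}
\item Example A starts at midnight. The headroom $h$ is $500$, $1000$, $1500$, $400$, $-180$, and $300$~W on the consecutive intervals with end points $0,6,11,18,20,22,24$~h. Thus an evening peak must be shaved.
\item Example B starts at 18:00, and $h=500$~W throughout.
\end{itemize}

\subsection{Results}

In Example A, $\lambda$ equals $10.35$ on $[0,18)$, $8.67$ on $[18,22)$, and $0.99$ on $[22,24)$, so $N=\{0,18,22,24\}$. An optimal policy stores $7200$~Wh by 11:00 and sells it by 18:00. It then buys $400$~Wh for the evening peak. We obtain $C_1=10800$~Wh, $C_2=7200\times12/7$~Wh, and $C_3=2400$~Wh. Releasing $7200$~Wh in seven hours requires $C\ge7200Z/(1-e^{-7\kappa})$. This capacity also accommodates the rest of the schedule, so it equals $\Cc$.

In Example B, $\lambda=10.35$ throughout and $\beta=0$. An optimal policy charges at $450$~W for $17$ hours and sells the resulting $7650$~Wh in the last seven. Proposition~\ref{prop:closed} gives $\Cc=7650Z/(1-e^{-7\kappa})$.

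The values are listed in Table~\ref{table}. In Example A, an interval of width $30000$~Wh is reduced to one of width less than $4$~Wh. In Example B, the hypotheses of \eqref{eq:old} hold, but $\Cc$ exceeds its upper bound by $21\%$. Indeed, a battery of $10800$~Wh can release at most $6300$~Wh during the peak hours.

\begin{table}[ht]
\caption{Bounds and Exact Critical Capacities (Wh)}\label{table}
\centering
\begin{tabular}{c|c|c|c|c|c}
\hline\hline
Example & Lower bound in \eqref{eq:old} & Upper bound in \eqref{eq:old} & $\Clb$ & $\Cc$ & $\Cub$\\
\hline
A & 2400 & 32400 & 12342.9 & 12343.9 & 12346.6\\
B & 0 & 10800 & 13114.3 & 13115.4 & 13116.6\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}

In this paper, we solved the storage size determination problem of~\cite{RKM} for arbitrary bounded profiles. We gave explicit bounds within the factor $1+ZT/(2T_c)$, a criterion for the existence of the critical capacity, its exact value, and an $O(n\log n)$ algorithm for piecewise constant data. As in~\cite{RKM}, the profiles are known in advance, the converter efficiencies are constant, and the purchase and sale prices coincide. Extending the results to uncertain generation and to export prices below the purchase price is left for future work.

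\appendix[Derivation of the Limiting Cost]

We first check the properties of $\tau$ and $\lambda$. Let $\ell<\ell'$, and suppose that $\tau(\ell)<\tau(\ell')$. Since $\theta(\ell')\le\theta(\ell)\le\tau(\ell)$ and $\tau(\ell')$ is the smallest maximizer, $M_{\ell'}(\tau(\ell'))>M_{\ell'}(\tau(\ell))$. The function $M_\ell-M_{\ell'}$ is non-decreasing, so $M_\ell(\tau(\ell'))>M_\ell(\tau(\ell))$, a contradiction. Thus $\tau$ is non-increasing.

Let $\bar b=\esssup b$. For $\ell\ge\bar b$, we have $\theta(\ell)=0$, and $M_\ell\le0$ by Assumption~\ref{assumption}, so $\tau(\ell)=0$. Hence $0\le\lambda\le\bar b$, and $\lambda$ is non-increasing by \eqref{eq:lambda}. If $\lambda(t)<\ell$, then $t\ge\tau(\ell)\ge\theta(\ell)$. So $s\le\ell$ a.e. on $\{\lambda<\ell\}$ for every rational $\ell>0$, which gives $s\le\lambda$ a.e.

Let $V$ be the right side of \eqref{eq:Jinf}. The expression \eqref{eq:gap} for $\operatorname{cost}(x,y)-V$ is an identity whose terms are nonnegative, so $J_\infty\ge V$. For the reverse inequality, we use the following case of Sion's minimax theorem~\cite{Sion}. If $U$ and $W$ are convex subsets of topological vector spaces, $U$ is compact, and a real function on $U\times W$ is affine and continuous in each variable, then $\min_U\sup_W=\sup_W\min_U$.

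For $R>0$, let $U=\{(x,y):0\le x\le a,\ d\le y\le d+R\}$ with the weak topology of $L^2\times L^2$. Let $W\subset L^2$ be the set of bounded, nonnegative, non-increasing functions $\mu$, and consider $\operatorname{cost}(x,y)-\int_0^T\mu(x-y)\dd t$. Its supremum over $W$ is the cost if $E\ge0$, and $\infty$ otherwise. By Proposition~\ref{prop:reduction}, the minimax theorem, and pointwise minimization over $U$,
\[
J_\infty\le J_0-(sd)[0,T]+\sup_{\mu\in W}\int_0^T\big(\mu d-(\mu-b)^+a-R(s-\mu)^+\big)\dd t .
\]
Since $b,\mu\ge0$, the quantities $\mu$, $(\mu-b)^+$, and $(s-\mu)^+$ are the integrals over $\ell\ge0$ of $\one_{\{\ell<\mu\}}$, $\one_{\{b\le\ell<\mu\}}$, and $\one_{\{\mu\le\ell<s\}}$, respectively. Each set $\{\mu>\ell\}$ is an initial interval of $[0,T]$. By Fubini's theorem, the supremum above is therefore at most $\int_0^\infty m_R(\ell)\dd\ell$, where
\[
m_R(\ell)=\max_{0\le t\le T}\big(M_\ell(t)-R\,|\{s>\ell\}\cap[t,T]|\big)\ge M_\ell(\tau(\ell)).
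\]
As $R\to\infty$, every limit point of the maximizers satisfies $|\{s>\ell\}\cap[t,T]|=0$, and so lies in $[\theta(\ell),T]$. Hence $m_R(\ell)\to M_\ell(\tau(\ell))$. Moreover, $|m_R|\le(a+d)[0,T]$, and $m_R(\ell)=0$ for $\ell\ge\bar b$. Dominated convergence gives
\[
J_\infty\le J_0-(sd)[0,T]+\int_0^\infty M_\ell(\tau(\ell))\dd\ell=V,
\]
where the last equality follows from Fubini's theorem, because $\{\ell\ge0:\tau(\ell)>t\}$ is an interval starting at $0$ of length $\lambda(t)$. This proves \eqref{eq:Jinf}.

\begin{thebibliography}{99}

\bibitem{Rippl}
W.~Rippl, ``The capacity of storage-reservoirs for water-supply,'' \emph{Minutes Proc. Inst. Civil Eng.}, vol.~71, pp.~270--278, 1883.

\bibitem{Zhang}
Q.~Zhang, P.~R. Kumar, and L.~Xie, ``The transmission value of energy storage and fundamental limitations,'' arXiv:2407.09428, 2024.

\bibitem{Donnellan}
B.~J. Donnellan, ``Household energy system sizing technique to minimise household energy cost and estimate optimal system size,'' Ph.D. dissertation, University of Adelaide, 2022.

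\bibitem{Harsha}
P.~Harsha and M.~Dahleh, ``Optimal sizing of energy storage for efficient integration of renewable energy,'' in \emph{Proc. IEEE Conf. Decision and Control and European Control Conf.}, 2011.

\bibitem{Wang}
Z.~Wang, K.~Wang, Y.~Yu, and C.~Wu, ``An algorithmic view on optimal storage sizing,'' arXiv:1911.03684, 2019.

\bibitem{Lado}
N.~Engelman Lado, A.~S. Alahmed, A.~Botterud, and S.~Amin, ``Solar and storage under advanced net metering: Complementarity, and cost recovery,'' arXiv:2610.40650, 2026.

\bibitem{Cruise}
J.~Cruise, R.~Gibbens, and S.~Zachary, ``Optimal control of storage for arbitrage, with applications to energy systems,'' arXiv:1307.0800, 2013.

\bibitem{Tseng}
P.~Tseng and Z.-Q. Luo, ``On computing the nested sums and infimal convolutions of convex piecewise-linear functions,'' \emph{J. Algorithms}, vol.~21, pp.~240--266, 1996.

\bibitem{Girard}
R.~Girard, ``Exact value functions and sensitivities for energy storage by fast Legendre transforms,'' arXiv:2610.31213, 2026.

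\bibitem{RKM}
Y.~Ru, J.~Kleissl, and S.~Martinez, ``Storage size determination for grid-connected photovoltaic systems,'' arXiv:1109.4102, 2011.

\bibitem{RKMacc}
Y.~Ru, J.~Kleissl, and S.~Martinez, ``Battery sizing for grid connected PV systems with fixed minimum charging/discharging time,'' in \emph{Proc. American Control Conf.}, 2012, pp.~270--275.

\bibitem{RKMexact}
Y.~Ru, J.~Kleissl, and S.~Martinez, ``Exact sizing of battery capacity for photovoltaic systems,'' \emph{European J. Control}, vol.~20, pp.~24--37, 2014.

\bibitem{Hochbaum}
D.~S. Hochbaum and M.~Queyranne, ``Minimizing a convex cost closure set,'' \emph{SIAM J. Discrete Math.}, vol.~16, pp.~192--207, 2003.

\bibitem{Cottle}
R.~W. Cottle and A.~F. Veinott, Jr., ``Polyhedral sets having a least element,'' \emph{Math. Programming}, vol.~3, pp.~238--249, 1972.

\bibitem{Sion}
M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, pp.~171--176, 1958.

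\end{thebibliography}

\end{document}
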